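# Balanced Active Inference: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced active inference estimates a mean from few labels by selecting them with the cube method. Chen, Zhou, Peng and Wang state a central limit theorem for this estimator and compare it with independent sampling. We show that the balanced half of their theorem is false as printed, so it cannot be proved in that form. We then give a short proof of a corrected theorem with the same limiting variances. The correction is to balance a signed approximation of the prediction error. For the fast cube method, their conjectural assumption on the sampling indicators can then be dropped. For arbitrary cube methods, only its pairwise case is needed, together with an approximation rate that we show is sharp. The proof reduces balanced sampling to independent sampling by two elementary inequalities, and the only central limit theorem it uses is the one for i.i.d. variables.

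## 1 Introduction

When features are cheap and labels are expensive, a population mean can be estimated by predicting every label and correcting the predictions on a small sample. Active inference [2] draws this sample independently, favoring instances with a large uncertainty score $\hat u$. Chen, Zhou, Peng and Wang [1] draw it with the cube method [3], balanced on $\hat u$. Part (a) of their Theorem 1 asserts that the error of the predictor then disappears from the asymptotic variance. Part (b) gives the variance under independent sampling.

Their proof imports three results: a balance bound, a conditional central limit theorem, and a central limit theorem for two-phase sampling. The first two come from [4] and the third from [5]. The second assumes a conjectured decay of the mixed moments, of every order, of the sampling indicators.

Our proof uses none of these results. Balancing allows the predictor to be replaced by the true regression function. After this replacement, the characteristic function of the estimator is asymptotically the same as under independent sampling. Thus part (a) follows from part (b). However, part (a) must first be corrected, because $\hat u$ measures only the size of the prediction error, and the replacement also needs its sign.

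This paper makes three contributions.

- We prove part (b) of [1, Theorem 1] in full, without its hypothesis that the predictor is unbiased.
- We give a self-contained proof of a corrected part (a). For the fast cube method it requires no assumption on the dependence between sampling indicators.
- We give two counterexamples to the printed part (a), one for each change that we make to it.

**Related work.** *(1) Active inference.* Part (b) is essentially the central limit theorem of Zrnic and Candès [2]. Skalnes and Oberst [6] treat conditional Poisson sampling, building on Hájek [7]. The idea of comparing a dependent design with an independent one goes back to Hájek.

*(2) Limit theory for balanced sampling.* The closest results are those of [1] and of Davezies, Hollard and Vergara Merino [4]. We keep their separation of the estimation error into regression, noise and imbalance terms. Chauvet [8] proves martingale central limit theorems for ordered pivotal sampling under fourth-moment conditions. We know of no other proof, and no earlier correction, of the theorem in [1].

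*(3) Elementary estimates.* Chauvet [9] bounds the variance under the fast cube method using the orthogonality and small support of its steps. His bound is for bounded variables, and Lemma 1 sharpens his argument to a mean-square bound. Lemma 2 adapts the product estimate in the textbook proof of the Lindeberg–Feller theorem [10, Section 3.4].

## 2 Problem setup

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d., and write $\mathbf X=(X_1,\dots,X_n)$. The target is $\theta^*=\mathbb E Y_1$. A predictor $\hat f$ and an uncertainty score $\hat u\ge0$ are trained on separate data. We treat them as deterministic functions, which may depend on $n$.

The indicator $\xi_i\in\{0,1\}$ records whether $Y_i$ is queried. The sampler does not see the labels, so $\xi=(\xi_1,\dots,\xi_n)$ is independent of them given $\mathbf X$. With $\pi_i=\mathbb P(\xi_i=1\mid\mathbf X)$, the estimator is

$$
\frac1n\sum_{i=1}^n\left[\hat f(X_i)+\bigl(Y_i-\hat f(X_i)\bigr)\frac{\xi_i}{\pi_i}\right]. \tag{1}
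$$

We denote it by $\hat\theta$ when the $\xi_i$ are independent given $\mathbf X$, and by $\tilde\theta$ when they come from the cube method.

## 3 Balanced active inference

Let $h$ be a real function, possibly depending on $n$, and put $h_i=h(X_i)$. Given $\mathbf X$, the *cube method balanced on $h$* is the following martingale in $[0,1]^n$. It starts at $(\pi_1,\dots,\pi_n)$ and ends at $\xi$.

**Flight phase** While at least two coordinates are fractional, choose a nonzero direction that is supported on the fractional coordinates and orthogonal to $(h_i/\pi_i)_{i\le n}$. Move to one of the two points where the line in this direction leaves the cube, with probabilities that give the step mean zero. Each step fixes at least one more coordinate at 0 or 1.

The method is *fast* if each direction has at most two nonzero coordinates. This is the case for the algorithm of Chauvet and Tillé [11], which has the linear running time quoted in [1].

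**Landing phase** If one coordinate is left at a fractional value $p$, set it to 1 with probability $p$ and to 0 otherwise.

The flight preserves the inner product with $(h_i/\pi_i)_{i\le n}$, and the landing moves one coordinate by at most 1. Therefore

$$
\left|\sum_{i=1}^n\frac{h_i}{\pi_i}(\xi_i-\pi_i)\right|\le\max_{i\le n}\frac{|h_i|}{\pi_i}. \tag{2}
$$

The algorithm of [1] takes $h=\hat u$.

## 4 Theoretical properties

We number the assumptions to match [1].

**Assumption 1.** *$Y_i=f(X_i)+\varepsilon_i$ with $\mathbb E(\varepsilon_i\mid X_i)=0$.*

**Assumption 2.** *$Y_1$ and $\hat f(X_1)$ are square integrable. If $\hat f$ depends on $n$, the variables $\hat f(X_1)^2$ are uniformly integrable.*

**Assumption 3.** *There are $c>0$ and a fixed function $\pi$ with values in $[c,1]$ such that $\pi_i\ge c$ and $\max_{i\le n}\mathbb E|\pi_i-\pi(X_i)|\to0$.*

**Assumption 4.** *$\gamma_n:=\max_{i\ne j}|\operatorname{Cov}(\xi_i,\xi_j\mid\mathbf X)|\to0$ in probability.*

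**Assumption 5.** *The prediction error $r_i=f(X_i)-\hat f(X_i)$ satisfies $\mathbb E(r_1-h_1)^2\to0$.*

When $\hat f$ is fixed and $\pi_i=\pi(X_i)$, Assumptions 1–3 follow from those of [1]. Their remaining clauses specify how $\hat f$ and $\pi_i$ may vary with $n$, which [1] leaves implicit. In particular, $\pi_i$ may be normalized by the sample mean of $\hat u$.

Assumption 4 is implied by the case $k=2$ of its counterpart in [1]. That assumption requires, for every $k$,

$$
\max_{i_1,\dots,i_k\text{ distinct}}\left|\mathbb E\Bigl[\prod_{j=1}^k(\xi_{i_j}-\pi_{i_j})\Bigm|\mathbf X\Bigr]\right|\to0\quad\text{almost surely}. \tag{3}
$$

(The indices must be read as distinct, since otherwise (3) contradicts the condition $c\le\pi_i\le1-c$ of [1].) Assumption 5 is exactly its counterpart in [1] when $h=\operatorname{sgn}(f-\hat f)\,\hat u$.

**Theorem 1** (Asymptotic normality)**.** *Let Assumptions 1–3 hold, and put*

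$$
V_0=\mathbb E\bigl[\varepsilon_1^2/\pi(X_1)\bigr]+\operatorname{Var}f(X_1).
$$

*(a) Let $\xi$ be drawn by the cube method balanced on a function $h$ that satisfies Assumption 5. Suppose that either*

- *(i) the method is fast, or*
- *(ii) Assumption 4 holds and $\mathbb E|r_1-h_1|=O(n^{-1/2})$.*

*Then $\sqrt n(\tilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,V_0)$.*

*(b) Under independent sampling with a fixed predictor $\hat f$,*

$$
\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N\left(0,\;V_0+\mathbb E\Bigl[r_1^2\Bigl(\frac1{\pi(X_1)}-1\Bigr)\Bigr]\right).
$$

Appendix A contains the proof. Part (a) differs from the printed statement in two ways.

First, the function being balanced is the one that approximates $f-\hat f$. In [1], $\hat u$ is balanced, while $\operatorname{sgn}(f-\hat f)\hat u$ is the approximation. If $f-\hat f$ is almost surely positive or almost surely negative, the two balancing constraints coincide, and Theorem 1 applies to the algorithm of [1] unchanged.

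Second, a rate is required when the method is not fast. If $\hat f$ and $h$ do not depend on $n$, this costs nothing, because Assumption 5 then forces $r_1=h_1$ almost surely.

**Remark 1.** *The proof also covers a fixed number $q$ of balancing variables, with $h$ any linear combination of them. The landing then affects at most $q$ coordinates, and a fast step at most $q+1$. Only the constants in (2) and Lemma 1 change.*

## 5 Counterexamples

Both examples satisfy all five assumptions of [1] and use the cube method balanced on $\hat u$. In both, $X_i$ is uniform on $\{-1,1\}$, the noise $\varepsilon_i$ is standard normal and independent of $X_i$, $\hat u\equiv1$, and $\pi_i=1/2$.

**Random pairing** Shuffle the instances uniformly and run the fast method in that order. This splits them into random pairs and labels one member of each pair by an independent fair coin. A leftover instance gets its own coin. Given $\mathbf X$ and the pairing, the product in (3) has mean zero unless $i_1$ is paired with one of $i_2,\dots,i_k$. That event has probability at most $(k-1)/(n-1)$, so (3) holds.

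### 5.1 The sign cannot be omitted

Take $f(x)=x$ and $\hat f\equiv0$, and use random pairing. Then $f-\hat f=\operatorname{sgn}(f-\hat f)\hat u$ exactly, so Assumption 5 of [1] holds. Here $\theta^*=0$ and $V_0=2+1=3$.

The sample is independent of the data and has size $n/2+O(1)$. Since $\operatorname{Var}Y_1=2$,

$$
\sqrt n\,\tilde\theta=\frac2{\sqrt n}\sum_{i:\,\xi_i=1}Y_i\xrightarrow{d}\mathcal N(0,4).
$$

Theorem 1(a) of [1] gives $\mathcal N(0,3)$ and is therefore false. The true variance 4 equals the variance under independent sampling. The faulty step is display (9) of [1], where a term containing the signed score is cancelled using the constraint on the unsigned score.

**Remark 2.** *The loss is not special to this example. Suppose that $\pi_i=\pi(X_i)$ is a function of $\hat u(X_i)$ and that the sampler sees only the scores. Under Assumptions 1–3,*

$$
n\,\mathbb E(\tilde\theta-\theta^*)^2\ge V_0+\mathbb E\Bigl[\operatorname{Var}\bigl(r_1\mid\hat u(X_1)\bigr)\Bigl(\frac1{\pi(X_1)}-1\Bigr)\Bigr].
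$$

*Indeed, the terms $T_n(\xi)$ and $R_n$ in (7) below are orthogonal, and $\mathbb E T_n(\xi)^2=V_0$. The $r_i$ are independent given the scores and $\xi$, so the expected conditional variance of $R_n$ is the last term displayed.*

### 5.2 The rate in (ii) is sharp

Let $\delta_n\in(0,1)$ be any sequence with $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. Take $f\equiv0$ and $\hat f(x)=-1-\delta_nx$. Then $r_i=1+\delta_nX_i>0$, so the signed and unsigned scores both equal $h\equiv1$. Also $|r_i-h_i|=\delta_n$, so Assumption 5 holds.

Choose integers $m_n=o(n)$ with $m_n\delta_n/\sqrt n\to\infty$. Let $N$ be the size of the smaller of the classes $\{i:X_i=1\}$ and $\{i:X_i=-1\}$, and let $m=\min(m_n,N)$. Almost surely $N/n\to1/2$, so $m=m_n$ eventually.

Form a set $B$ by drawing $m$ instances uniformly from each class. Take the first flight step in the direction $(X_i\mathbf 1\{i\in B\})_{i\le n}$, whose coordinates sum to zero. A fair coin thus decides which half of $B$ is labeled. Use random pairing outside $B$.

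Given $\mathbf X$, $B$ and the pairing, the product in (3) has mean zero unless $i_1\in B$ or $i_1$ is paired with another listed index. For large $n$, the left side of (3) is therefore at most $m/N+(k-1)/(n-2m-1)$. This tends to zero almost surely, so (3) holds. However,

$$
\sqrt n\,\tilde\theta=\frac2{\sqrt n}\sum_i\varepsilon_i\xi_i+\frac1{\sqrt n}\sum_i(2\xi_i-1)+\frac{\delta_n}{\sqrt n}\sum_iX_i(2\xi_i-1).
$$

The first two terms are $O_p(1)$. In the last sum, $B$ contributes $\pm2m$ and the remaining independent coins contribute $O_p(\sqrt n)$. Hence $|\sqrt n(\tilde\theta-\theta^*)|\to\infty$ in probability.

The faulty step here follows display (10) of [1]. There, a sum of $n(n-1)$ covariances is taken to vanish because each term does.

## 6 Discussion

The variance $V_0$ claimed in [1] is attained by the fast cube method when the balancing variable approximates the signed prediction error. Since that sign is usually unknown, the natural choice in practice is to fit $h$ to the signed training residuals. The score $\hat u$ can still determine the inclusion probabilities.

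Our counterexamples concern the theorem of [1] and do not address its experiments. We have not determined the general limit law when the unsigned score is balanced and the prediction error changes sign.

# Appendix

## A Proof

### A.1 Technical Lemmas

**Lemma 1.** *Let $\xi$ be drawn by the cube method, and let $a_1,\dots,a_n$ be complex functions of $\mathbf X$ with $\sum_i|a_i|^2=o_p(1)$. Suppose that the method is fast, or that Assumption 4 holds and $\sum_i|a_i|=O_p(1)$. Then*

$$
S:=\sum_ia_i(\xi_i-\pi_i)=o_p(1).
$$

*Proof.* By the conditional Markov inequality, it suffices to show that $\mathbb E(|S|^2\mid\mathbf X)=o_p(1)$. In the second case, expanding the square bounds this quantity by $\sum_i|a_i|^2+\gamma_n(\sum_i|a_i|)^2=o_p(1)$.

In the fast case, let $\Delta_1,\dots,\Delta_n$ be the steps of the martingale, including the landing and padded with zeros. Each has at most two nonzero coordinates. By orthogonality of martingale increments and Cauchy–Schwarz,

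$$
\mathbb E(|S|^2\mid\mathbf X)=\sum_s\mathbb E\Bigl(\Bigl|\sum_ia_i\Delta_{s,i}\Bigr|^2\Bigm|\mathbf X\Bigr)\le2\sum_i|a_i|^2\sum_s\mathbb E(\Delta_{s,i}^2\mid\mathbf X).
$$

The last inner sum equals $\operatorname{Var}(\xi_i\mid\mathbf X)\le1/4$. ∎

**Lemma 2.** *Let $z_1,\dots,z_n$ be complex numbers with $|1+z_i|\le1$, and put $P(x)=\prod_i(1+x_iz_i)$. For all $x,y\in[0,1]^n$,*

$$
|P(x)-P(y)|\le\sum_i|z_i|^2+\Bigl|\sum_iz_i(x_i-y_i)\Bigr|.
$$

*Proof.* On the half-plane $\operatorname{Re}w\le0$, the exponential has modulus at most 1. It is therefore 1-Lipschitz there, and Taylor's formula gives

$$
|e^w-1-w|\le|w|^2/2. \tag{4}
$$

Each $z_i$ lies in this half-plane, and both $1+x_iz_i$ and $e^{x_iz_i}$ lie in the closed unit disc. Replacing one factor at a time gives

$$
\Bigl|P(x)-\exp\Bigl(\sum_ix_iz_i\Bigr)\Bigr|\le\frac12\sum_i|z_i|^2.
$$

The same holds for $y$. Apply the Lipschitz bound to the two exponentials. ∎

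We also use a standard fact about maxima. If $W_1,\dots,W_n\ge0$ have a common law that is uniformly integrable as $n$ varies, then

$$
\max_{i\le n}W_i=o_p(n). \tag{5}
$$

This holds because $n^{-1}\mathbb E\max_iW_i\le M/n+\mathbb E[W_1\mathbf 1\{W_1>M\}]$ for every $M>0$.

### A.2 Proof of Theorem 1

**Part (b).** Put $e_i=Y_i-\hat f(X_i)=\varepsilon_i+r_i$, and first suppose that $\pi_i=\pi(X_i)$. Then (1) averages the i.i.d. variables $Y_i+e_i(\xi_i/\pi_i-1)$. They have mean $\theta^*$ and variance

$$
\operatorname{Var}Y_1+\mathbb E\Bigl[(\varepsilon_1^2+r_1^2)\Bigl(\frac1{\pi(X_1)}-1\Bigr)\Bigr]=V_0+\mathbb E\Bigl[r_1^2\Bigl(\frac1{\pi(X_1)}-1\Bigr)\Bigr].
$$

The classical central limit theorem gives the claim.

For general $\pi_i$, realize $\xi_i$ as $\mathbf 1\{U_i\le\pi_i\}$, where the $U_i$ are i.i.d. uniform on $[0,1]$ and independent of the data. For $p,q\in(0,1]$, the variable $\mathbf 1\{U_i\le p\}/p-\mathbf 1\{U_i\le q\}/q$ has mean zero and variance $|1/p-1/q|$. Replacing every $\pi_i$ by $\pi(X_i)$ therefore changes $\sqrt n\,\hat\theta$ by a variable with second moment

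$$
\frac1n\sum_i\mathbb E\Bigl[e_i^2\Bigl|\frac1{\pi_i}-\frac1{\pi(X_i)}\Bigr|\Bigr]\le\frac M{c^2}\max_i\mathbb E|\pi_i-\pi(X_i)|+\frac1c\,\mathbb E\bigl[e_1^2\mathbf 1\{e_1^2>M\}\bigr]. \tag{6}
$$

Letting $n\to\infty$ and then $M\to\infty$ shows that the change is $o_p(1)$.

**Part (a).** Write $\sqrt n(\tilde\theta-\theta^*)=T_n(\xi)+R_n$, where

$$
T_n(\xi)=\frac1{\sqrt n}\sum_i\Bigl[f(X_i)-\theta^*+\varepsilon_i\frac{\xi_i}{\pi_i}\Bigr],\qquad R_n=\frac1{\sqrt n}\sum_i\frac{r_i}{\pi_i}(\xi_i-\pi_i). \tag{7}
$$

*Step 1: $R_n=o_p(1)$.* Split $r_i=h_i+(r_i-h_i)$. By (2), the first part contributes at most $\max_i|h_i|/(c\sqrt n)$ in absolute value. This is $o_p(1)$ by (5), since Assumptions 2 and 5 make $h_1^2$ uniformly integrable.

The second part is $o_p(1)$ by Lemma 1 with $a_i=(r_i-h_i)/(\pi_i\sqrt n)$. Indeed, $\mathbb E\sum_ia_i^2\le c^{-2}\,\mathbb E(r_1-h_1)^2\to0$. In case (ii), we also have $\mathbb E\sum_i|a_i|\le c^{-1}\sqrt n\,\mathbb E|r_1-h_1|=O(1)$.

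*Step 2: comparison with independent sampling.* Let $\xi'$ be drawn by independent sampling with the same probabilities $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$. Part (b), applied to the predictor $f$, gives $T_n(\xi')\xrightarrow{d}\mathcal N(0,V_0)$.

Fix $t\in\mathbb R$, write $\iota=\sqrt{-1}$, and let $P$ be the product in Lemma 2 with

$$
z_i=\mathbb E\Bigl[\exp\Bigl(\frac{\iota t\varepsilon_i}{\pi_i\sqrt n}\Bigr)\Bigm|\mathbf X\Bigr]-1.
$$

Given $\mathbf X$, the $\varepsilon_i$ are independent of each other and of $\xi$. Since $\xi_i\in\{0,1\}$,

$$
\mathbb E\bigl[e^{\iota tT_n(\xi)}\mid\mathbf X,\xi\bigr]=e^{\iota tT_n(0)}P(\xi),
$$

where $T_n(0)$ is a function of $\mathbf X$. The same identity holds for $\xi'$, and independence gives $\mathbb E[P(\xi')\mid\mathbf X]=P(\boldsymbol\pi)$. Consequently,

$$
\bigl|\mathbb Ee^{\iota tT_n(\xi)}-\mathbb Ee^{\iota tT_n(\xi')}\bigr|\le\mathbb E\,|P(\xi)-P(\boldsymbol\pi)|. \tag{8}
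$$

By (4) and Assumption 1,

$$
|z_i|\le\frac{t^2\,\mathbb E(\varepsilon_i^2\mid X_i)}{2c^2n}.
$$

Thus $\sum_i|z_i|=O_p(1)$, and (5) gives $\max_i|z_i|=o_p(1)$. It follows that $\sum_i|z_i|^2=o_p(1)$. Lemma 2, followed by Lemma 1 with $a_i=z_i$, yields

$$
|P(\xi)-P(\boldsymbol\pi)|\le\sum_i|z_i|^2+\Bigl|\sum_iz_i(\xi_i-\pi_i)\Bigr|=o_p(1).
$$

The left side is at most 2, so the right side of (8) tends to zero. By Lévy's continuity theorem, $T_n(\xi)\xrightarrow{d}\mathcal N(0,V_0)$. Together with Step 1, this proves part (a). ∎
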